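\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\p}{\partial}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Minimum time extremals in the generic limit case:\\ a proof by contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider minimum time control-affine systems in dimension four with control in the
disk, near a point of the singular locus where the singular control has norm one. Under
a rank assumption and a transversality assumption, Orieux and Roussarie showed that a
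single bang arc arrives at or leaves such a point, and that the local extremal flow is
continuous and piecewise smooth. We give a short self-contained proof of both results
under the same assumptions. One differential inequality and the contraction principle
replace the desingularization of a nilpotent equilibrium and the theory of invariant
manifolds.
\end{abstract}

\section*{Introduction}
Time-minimizing trajectories of a control-affine system
\[
\dot x=F_0(x)+u_1F_1(x)+u_2F_2(x),\qquad u_1^2+u_2^2\le 1,
\]
on a $4$-dimensional manifold $M$ lift to solutions of a Hamiltonian system on $T^*M$,
called extremals. This system is discontinuous along a set $\Sigma$ of codimension two,
the singular locus, where the usual theory of differential equations answers neither of
the following questions.
\begin{itemize}
\item[--] How many extremals go through a given point of $\Sigma$?
\item[--] How do the nearby extremals depend on their initial conditions?
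\end{itemize}

The singular locus splits into two open parts $\Sigma_-$, $\Sigma_+$ and a limit set
$\Sigma_0$, see Caillau and Daoud \cite{CD}. The open parts were studied by Agrachev and
Biolo \cite{AB} and by Caillau, F\'ejoz, Orieux and Roussarie \cite{CFOR}. The limit case
is due to Orieux and Roussarie \cite[Theorems 2 and 3]{OR}, under the generic assumptions
\eqref{A} and \eqref{B} below, and theirs is the only proof we know of. It applies a
quasi-homogeneous blow-up to a nilpotent equilibrium, studies five equilibria in two
charts, and assembles the phase portrait by means of the Poincar\'e--Bendixson and
Poincar\'e--Hopf theorems and a divergence argument. The regularity of the flow then comes
from normal hyperbolicity and from \cite{CFOR}.

We prove these two theorems, under the same assumptions, without any of these tools. The
idea is to parametrize an arc that reaches $\Sigma_0$ by the norm $\rho$ of the switching
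function. Let $s$ be the angle between the control and the singular control, let
$V=1-\cos s$, and let $\zeta$ be a suitable coordinate transverse to $\Sigma_0$ in
$\Sigma$. To leading order the equations become
\[
V(\rho)=\frac1\rho\int_0^\rho|\zeta|,\qquad
|\zeta(\rho)|=\mathrm{const}\int_0^\rho V^{-1/2}.
\]
An error of a factor $\kappa$ in $V$ produces an error of a factor at most $\sqrt\kappa$
in $|\zeta|$, and hence in the next iterate of $V$. So the system is a contraction for the
logarithms of the unknowns. This gives existence, uniqueness and smooth dependence
together.

Measuring positive functions by their logarithms goes back to Thompson \cite{T}; see
Bushell \cite{Bu} for the related use of Hilbert's metric in Volterra equations. The polar
coordinates are those of \cite{AB,OR}. The function $E$ of Lemma \ref{lem} is a variant of
the one used in \cite[Lemma 4.4]{AB} and \cite[Proposition 3]{OR} to keep bang arcs away
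from $\Sigma_+$. As in \cite{OR}, the results are local and concern extremals, not their
optimality.

\section{Setting}
Let $F_0,F_1,F_2$ be smooth vector fields on a $4$-dimensional manifold $M$. For
$z=(x,p)\in T^*M$ with $p\ne0$, put $H_i(z)=\langle p,F_i(x)\rangle$. We write
$F_{ij}=[F_i,F_j]$ and $H_{ij}=\{H_i,H_j\}=\vec H_iH_j=\langle p,F_{ij}\rangle$, and
\[
X_u=\vec H_0+u_1\vec H_1+u_2\vec H_2,\qquad \rho=\sqrt{H_1^2+H_2^2},\qquad
\Sigma=\{\rho=0\}.
\]
Pontryagin's Maximum Principle \cite{AS} leads to the following notion.

\begin{definition}
An \emph{extremal} is a Lipschitz curve $z(t)$ such that, for some measurable control $u$
and almost every $t$,
\begin{equation}\label{pmp}
\dot z=X_u(z),\qquad u_1H_1(z)+u_2H_2(z)=\rho(z),\qquad |u|\le1 .
\end{equation}
An arc of extremal is \emph{singular} if it lies in $\Sigma$, and \emph{bang} if it avoids
$\Sigma$ except possibly at its ends. Arcs arriving at, leaving or passing through a given
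point do so at time $0$, and are counted as germs.
\end{definition}

Off $\Sigma$ we have $u=(H_1,H_2)/\rho$, so bang arcs follow the smooth Hamiltonian flow
$\Phi^t$ of $H_0+\rho$. Identify $\R^2$ with $\mathbb C$, and set $h=H_1+iH_2$ and
$H_{01}+iH_{02}=re^{i\phi}$ with $r\geq0$. Every extremal satisfies
\begin{equation}\label{hdot}
\dot h=re^{i\phi}+iH_{12}\,u .
\end{equation}
The subsets $\Sigma_-$, $\Sigma_0$, $\Sigma_+$ of $\Sigma$ are defined by $|H_{12}|<r$,
$|H_{12}|=r$, $|H_{12}|>r$ respectively. Throughout, we fix
$\bar z=(\bar x,\bar p)\in\Sigma_0$ and assume
\begin{equation}\label{A}\tag{A}
\det\big(F_1(\bar x),F_2(\bar x),F_{01}(\bar x),F_{02}(\bar x)\big)\neq0 .
\end{equation}
Then $|H_{12}(\bar z)|=r(\bar z)>0$, so $r$, $\phi$ and $a=|H_{12}|/r$ are smooth near
$\bar z$. By \eqref{hdot}, the control of a singular arc is $u_s=ire^{i\phi}/H_{12}$, and
the field $X_s=X_{u_s}$ is tangent to $\Sigma$. Since $|u_s|=1/a$, \emph{the singular arcs
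are exactly the integral curves of $X_s$ contained in $\Sigma_0\cup\Sigma_+$.} The second
assumption is that $X_s$ crosses $\Sigma_0$ transversally:
\begin{equation}\label{B}\tag{B}
c:=(X_sa)(\bar z)\ne0 .
\end{equation}
This is the genericity assumption of \cite{OR}, in the form (7) that is used in their
proof.

\begin{remark}\label{sym}
Exchanging $F_1$ and $F_2$ preserves the extremals and $c$, and changes the sign of
$H_{12}$. The map $(x(t),p(t))\mapsto(x(-t),-p(-t))$ sends the extremals of
$(F_0,F_1,F_2)$ to those of $(-F_0,-F_1,-F_2)$. It preserves $\Sigma$ and $a$, and changes
the sign of $c$. Unless otherwise stated, we therefore assume $H_{12}(\bar z)>0$ and
$c>0$.
\end{remark}

\section{Formulation with the radius as a variable}
We first replace $a-1$ by a function that increases whatever the control is. As in the
construction of Dirac's bracket \cite{D}, set
\[
\zeta=a-1+\mu_1H_1+\mu_2H_2,
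\]
with constants $\mu_1,\mu_2$ such that $\{H_1,\zeta\}=\{H_2,\zeta\}=0$ at $\bar z$. They
exist because $H_{12}(\bar z)\ne0$. Then $(X_u\zeta)(\bar z)$ is independent of $u$, and
taking $u=u_s$ shows that it equals $c$.

The differentials of $H_1,H_2,\zeta$ are independent at $\bar z$, as one sees by evaluating
them on $\vec H_1,\vec H_2,X_s$. So there are coordinates $(k,\xi)$ centered at $\bar z$,
with $k=-ie^{-i\phi}h$ and $\xi=(\zeta,\eta)\in\R\times\R^5$. In $\Sigma=\{k=0\}$, the sets
$\Sigma_-,\Sigma_0,\Sigma_+$ are given by $\zeta<0$, $\zeta=0$, $\zeta>0$. Write
\[
k=\rho e^{is},\qquad V=1-\cos s .
\]
On a bang arc $u=ie^{i(\phi+s)}$ and $h=\rho u$. Dividing \eqref{hdot} by $u$ gives
$\dot\rho+i\rho(\dot\phi+\dot s)=ir(a-e^{-is})$, hence
\begin{equation}\label{Z}
\begin{cases}
\dot\rho=-r\sin s,\\
\rho\dot s=r(\zeta+V+\rho\beta),\\
\dot\zeta=rf,\quad \dot\eta=rg .
\end{cases}
\end{equation}
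Here $\beta=-\mu_1u_1-\mu_2u_2-X_u\phi/r$ and $(f,g)=X_u\xi/r$. Like $r$, they are smooth
functions of $(\rho,s,\xi)$, periodic in $s$, up to and including $\rho=0$.

Since $|\sin s|\le\sqrt{2V}$, there is a constant $K>0$ such that
$|r\beta\sin s|\le c/12+KV$ near $\bar z$. Fix an open neighborhood $W$ of $\bar z$,
relatively compact in the chart, on which this inequality holds together with
\begin{equation}\label{W}
|X_u\zeta-c|\le \frac c{12}\ \text{ for all } |u|\le1,\qquad
K|\zeta|\le\frac c{12},\qquad |\zeta|<1 .
\end{equation}
From now on all points and arcs are taken in $W$. In particular $\zeta$ is strictly
increasing along every extremal.

The proof rests on the following identity, which is immediate from \eqref{Z}:
\begin{equation}\label{id}
\frac{\d}{\d t}(\rho V)=-(\zeta+\rho\beta)\,\dot\rho .
\end{equation}
Suppose that a bang arc has an end at $y=(0,\xi_0)\in\Sigma$, and that $\sin s\neq0$ on the
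rest of the arc. Then $\rho$ can be used as a parameter, and \eqref{id} and the last line
of \eqref{Z} integrate to
\begin{equation}\label{I}
V(\rho)=-\int_0^1\big[\zeta+\rho\beta\big](\lambda\rho)\,\d\lambda,\qquad
\xi(\rho)=\xi_0-\rho\int_0^1\Big[\frac{(f,g)}{\sin s}\Big](\lambda\rho)\,\d\lambda ,
\end{equation}
where the brackets are evaluated at the point of the arc of radius $\lambda\rho$.
Conversely, let $(s,\xi)$ be a continuous solution of \eqref{I} on $(0,\delta]$, with
$\sin s\ne0$ and $1/\sin s$ integrable. Define the time by
\begin{equation}\label{time}
t(\rho)=-\int_0^\rho\frac{\d\rho}{r\sin s}.
\end{equation}
Differentiating \eqref{I} gives back \eqref{Z}. We obtain a bang arc of finite duration,
which arrives at $y$ if $\sin s>0$ and leaves $y$ if $\sin s<0$.

The same identity provides a monotone quantity.

\begin{lemma}\label{lem}
Along a bang arc in $W$, the function $E=\rho(\zeta+V)$ satisfies
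\begin{equation}\label{E}
|\dot E-c\rho|\le\frac c4\rho+KE .
\end{equation}
It is negative on a bang arc arriving at $\Sigma$, and positive on one leaving $\Sigma$.
Consequently, the times at which an extremal in $W$ lies in $\Sigma$ form an interval.
\end{lemma}

\begin{proof}
By \eqref{id}, $\dot E=\rho(\dot\zeta+r\beta\sin s)$. Hence
\[
|\dot E-c\rho|\le\rho\Big(\frac c6+KV\Big)=\rho\Big(\frac c6-K\zeta\Big)+KE
\le\frac c4\rho+KE .
\]
Thus $e^{Kt}E$ is strictly increasing. It tends to $0$ at an end lying on $\Sigma$, which
gives the two signs. In particular no bang arc has both ends on $\Sigma$.
\end{proof}

So, on each side of a time at which it lies in $\Sigma$, an extremal is locally either
bang or singular. In the sequel $\sigma$ stands for $\rho^{1/3}$.

\subsection{The case $\Sigma_-$}
This case is known \cite{AB,CFOR}, and we need it only for Theorem \ref{flow}. We include a
proof, since \eqref{I} reduces it to a Picard iteration.

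\begin{proposition}\label{minus}
Exactly one bang arc arrives at each point $y\in\Sigma_-\cap W$, and exactly one leaves it.
\end{proposition}

\begin{proof}
Consider such an arc near $y=(0,\xi_0)$, where $-1<\zeta<0$. By Lemma \ref{lem}, $V<1$ if
it arrives and $V>0$ if it leaves. In both cases $s$ omits a value modulo $2\pi$, so it is
bounded. In $\dot s=r(\zeta+V)/\rho+r\beta$, the first term has constant sign and the
second is bounded. Hence both are integrable, and $s$ has a limit at $t=0$. As
$\rho=O(|t|)$, integrability forces $V\to-\zeta_0\in(0,1)$. So \eqref{I} holds near $y$,
with $s=\arccos(1-V)$ for an arriving arc and $s=-\arccos(1-V)$ for a leaving one.

Fix the sign, and put $V=-\zeta_0+v$ and $\xi=\xi_0+\sigma n$. Along the arc,
$(v,n)\to0$ as $\rho\to0$. Equations \eqref{I} read $(v,n)=T_y(v,n)$, where
\[
T_y(v,n)(\rho)=\Big(-\int_0^1[\sigma n_1+\rho\beta](\lambda\rho)\,\d\lambda,\
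-\sigma^2\int_0^1\Big[\frac{(f,g)}{\sin s}\Big](\lambda\rho)\,\d\lambda\Big).
\]
Take a closed ball of radius less than $|\zeta_0|$, centered at $0$, in the space of
bounded continuous functions on $(0,\delta]$. On this ball $\sin s$ stays away from $0$, so
$T_y$ and its Lipschitz constant are $O(\delta^{1/3})$, locally uniformly in $y$. For every
small $\delta$, the ball therefore contains exactly one fixed point.
\end{proof}

\subsection{The case $\Sigma_+$}
\begin{proposition}\label{plus}
In $W$, with $c>0$, no bang arc arrives at $\Sigma_+$, and no bang arc leaves
$\Sigma_0\cup\Sigma_+$.
\end{proposition}

\begin{proof}
On an arriving arc $E<0$, hence $\zeta<0$, which proves the first claim. Suppose that a
bang arc leaves a point of $\Sigma$ where $\zeta\ge0$. By \eqref{W},
$E\ge\rho\zeta\ge\frac{11}{12}ct\rho$ for $t>0$, so \eqref{E} gives
\[
\dot E\le\frac54c\rho+KE\le\Big(\frac3{2t}+K\Big)E .
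\]
The positive function $t^{-3/2}e^{-Kt}E$ is thus nonincreasing. But $\dot E=O(\rho)=O(t)$,
so $E=O(t^2)$ and this function tends to $0$ as $t\to0^+$, a contradiction.
\end{proof}

\subsection{The limit case $\Sigma_0$}
The next two statements are Theorems 2 and 3 of \cite{OR}. They hold for either sign of $c$
and of $H_{12}(\bar z)$.

\begin{theorem}\label{main}
Let $\bar z\in\Sigma_0$ satisfy \eqref{A} and \eqref{B}. Exactly one extremal passes
through $\bar z$.
\begin{itemize}
\item[--] If $c>0$, a unique bang arc arrives at $\bar z$ and none leaves it. The extremal
continues as a singular arc in $\Sigma_+$.
\item[--] If $c<0$, a unique bang arc leaves $\bar z$ and none arrives at it. The extremal
comes from a singular arc in $\Sigma_+$.
\end{itemize}
In both cases the control is continuous at the junction.
\end{theorem}

\begin{theorem}\label{flow}
Let $\bar z\in\Sigma_0$ satisfy \eqref{A} and \eqref{B}, and let $t_f>0$ be small. There is
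an open neighborhood $O$ of $\bar z$ such that each $z_0\in O$ is the initial point of a
unique extremal $z(t,z_0)$, $t\in[0,t_f]$, and this flow is continuous on $[0,t_f]\times O$.

Let $S^s$, resp.\ $S^s_0$, be the set of $z_0\in O$ whose extremal lies in $\Sigma_-$,
resp.\ $\Sigma_0$, at some time $\tau(z_0)\in(0,t_f]$, and let
$S_0=O\setminus(S^s\cup S_0^s\cup\Sigma)$.
\begin{itemize}
\item[(i)] $S^s$ and $S^s_0$ are disjoint smooth submanifolds, of codimension $1$ and $2$
respectively. If $S$ is either of them, $\tau$ is well defined and smooth on $S$, and the
flow is smooth on $([0,t_f]\times S)\setminus\{t=\tau(z_0)\}$.
\item[(ii)] $S_0$ is open, and the flow is smooth on $[0,t_f]\times S_0$.
\item[(iii)] The flow is smooth on $(0,t_f]\times(\Sigma_-\cap O)$ and on
$(0,t_f]\times(\Sigma_0\cap O)$. If $c>0$, it is smooth on
$[0,t_f]\times(\Sigma_+\cap O)$. If $c<0$, then $\Sigma_+\cap O=S^s_0$.
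\end{itemize}
\end{theorem}

\begin{remark}
Our wording differs from that of \cite{OR} in two places. First, we remove $\Sigma$ from
$S_0$, as is done in Theorem 1 of \cite{OR} but not in the statement of their Theorem 3,
and we treat it in (iii). This is necessary, because the initial velocity $X_u(z_0)$, with
$u=h/|h|$, has no limit as $z_0$ tends to a point of $\Sigma$. Second, Proposition 4 of
\cite{OR} asserts that the control jumps by an angle $\pi$ when
$H_{12}(\bar z)=-r(\bar z)$. There is no such jump, as exchanging $F_1$ and $F_2$ reduces
this case to $H_{12}(\bar z)=r(\bar z)$.
\end{remark}

\subsubsection{Proof of Theorem \ref{main}}
We take $c>0$ and prove the statement at every point $y\in\Sigma_0\cap W$, with coordinates
$\xi_0=(0,\eta_0)$. By Proposition \ref{plus}, an extremal starting at $y$ is singular for
small $t>0$. So it is the integral curve of $X_s$, which enters $\Sigma_+$ by \eqref{W} and
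is indeed an extremal. An extremal ending at $y$ has $\zeta<0$ for $t<0$, so it is not
singular and must be bang. It remains to show that exactly one bang arc arrives at $y$.

\paragraph{A priori bounds.}
Consider such an arc. We write $A\lesssim B$ if $A\le CB$ near $t=0$ for some constant $C$.
By \eqref{W} and Lemma \ref{lem},
\[
|t|\lesssim-\zeta\lesssim|t|,\qquad V<-\zeta<1 .
\]
So we may take $|s|<\pi/2$. Moreover $|\dot\rho|\le r\sqrt{2V}\lesssim|t|^{1/2}$, whence
$\rho\lesssim(-\zeta)^{3/2}$. In particular $\zeta+\rho\beta\le\zeta/2<0$ near $t=0$, and
there $\dot s<0$ whenever $s=0$. If $s$ were nonpositive at such a time, it would be
negative afterwards, and $\rho$ would increase instead of tending to $0$. Hence $s>0$ near
$t=0$, and \eqref{I} holds with $\sin s=\sqrt{V(2-V)}\ge\sqrt V$.

Since $-(\zeta+\rho\beta)\ge-\zeta/2\gtrsim\sigma^2$, the first equation of \eqref{I} gives
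$V\gtrsim\sigma^2$. The second then gives $|\xi-\xi_0|\lesssim\sigma^2$. Altogether
$\sigma^2\lesssim V<-\zeta\lesssim\sigma^2$, so that
\begin{equation}\label{log}
V=\sigma^2e^{v},\qquad \zeta=-\sigma^2e^{w},\qquad \eta=\eta_0+\sigma n,
\end{equation}
where $v,w,n$ are \emph{bounded} continuous functions of $\rho$ for small $\rho>0$. Also
$s\to0$, so $u\to ie^{i\phi(y)}=u_s(y)$. This is the continuity of the control.

\paragraph{The contraction.}
For $\alpha>-1$ and $\psi$ bounded and continuous on $(0,\delta]$, put
\[
L_\alpha\psi(\rho)=\log\int_0^1\lambda^\alpha e^{\psi(\lambda\rho)}\,\d\lambda .
\]
If $\psi_1\le\psi_2+d$ for a constant $d$, then $L_\alpha\psi_1\le L_\alpha\psi_2+d$. Hence
$L_\alpha$ is $1$-Lipschitz for the supremum norm (a classical argument, see \cite{CT}). In
the unknowns \eqref{log} we have $\sin s=\sigma e^{v/2}\sqrt{2-V}$, and \eqref{I} becomes
\begin{equation}\label{fix}
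v=L_{2/3}(w+P),\qquad w=L_{-1/3}\Big(-\frac v2+Q\Big),\qquad
n=-\sigma\int_0^1\lambda^{-1/3}R(\lambda\rho)\,\d\lambda,
\end{equation}
where
\[
P=\log(1-\sigma\beta e^{-w}),\qquad Q=\log\frac f{\sqrt{2-V}},\qquad
R=\frac{g\,e^{-v/2}}{\sqrt{2-V}} .
\]
We have $\rho=\sigma^3$, $s=2\arcsin(\sigma e^{v/2}/\sqrt2)$ and $f>0$. So $P,Q,R$ are
smooth functions of $(\sigma,v,w,n,\eta_0)$ in a neighborhood of $\{\sigma=0\}$. At
$\sigma=0$ we have $(\rho,s,\zeta,\eta)=(0,0,0,\eta_0)$, so there $P$ and $Q$ do not depend
on $(v,w,n)$. On any bounded set, their Lipschitz constants with respect to $(v,w,n)$ are
therefore $O(\sigma)$.

Let $T_y(v,w,n)$ be the triple of right-hand sides in \eqref{fix}. We work in the Banach
space of bounded continuous maps $(v,w,n):(0,\delta]\to\R\times\R\times\R^5$, with the norm
\[
\max\big(\|v\|_\infty,\ \tfrac32\|w\|_\infty,\ \|n\|_\infty\big).
\]
Fix any radius $N$. For small $\delta$, the map $T_y$ is defined on the closed ball of
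radius $N$ about $0$, and its Lipschitz constant there is at most
\[
\max\Big(\frac23,\ \frac32\cdot\frac12\Big)+O(\delta^{1/3})\le\frac45 .
\]
Moreover $\|T_y(0)\|\le C_0$ for all small $\delta$, with $C_0$ independent of $N$ and
$\delta$. Hence, for every $N\ge6C_0$ and every $\delta$ small enough in terms of $N$, the
map $T_y$ is a contraction of this ball into its interior. All these bounds are locally
uniform in $y$.

The fixed point solves \eqref{I}, with $\sin s>0$ and $1/\sin s=O(\rho^{-1/3})$. So it is a
bang arc that arrives at $y$ in finite time. Conversely, two arriving arcs give two bounded
solutions of \eqref{fix}. Choose $N$ larger than both norms, and then $\delta$ small. Their
restrictions to $(0,\delta]$ are fixed points of the same contraction, so they coincide.
\qed

\subsubsection{Proof of Theorem \ref{flow}}
The first two steps treat both directions of time. By Remark \ref{sym}, it suffices to
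carry them out for $c>0$.

\paragraph{The flow.}
At each point of $W$ there is exactly one germ of extremal in each direction of time. Off
$\Sigma$ this is clear. On $\Sigma_-$, $\Sigma_+$ and $\Sigma_0$ it follows from
Proposition \ref{minus}, Proposition \ref{plus} and the preceding proof. So each $z_0\in W$
determines a unique maximal extremal $z(t,z_0)$ in $W$. The fields $X_u$, $|u|\le1$, are
uniformly bounded. Hence, for small $t_f$ and $O$, all extremals starting in $O$ stay in a
fixed compact subset of $W$ up to time $t_f$.

Continuity follows by the usual compactness argument. Let $z_0^j\to z_0$ in $O$. Along a
subsequence, the extremals converge uniformly on $[0,t_f]$ and their controls converge
weakly-$*$ in $L^\infty$. The two equations in \eqref{pmp} are affine in $u$ and the disk
is convex, so the limit is an extremal. By uniqueness it is $z(\cdot,z_0)$, and the whole
sequence converges uniformly.

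An extremal in $W$ meets $\Sigma_-\cup\Sigma_0$ \emph{at most once}. Indeed, by Lemma
\ref{lem} it would be singular between two such times. Then $\zeta$ would vanish at both,
whereas it is strictly monotone. Also, each open half of the extremal through a point of
$\Sigma_-\cup\Sigma_0$ is entirely bang or entirely singular. A bang half cannot return to
$\Sigma$, by Lemma \ref{lem}, and a singular half remains in $\Sigma_+$, by Proposition
\ref{plus}.

\paragraph{Dependence on the contact point.}
Let $\Sigma_*$ be $\Sigma_-$ or $\Sigma_0$. We claim that
\[
\Psi(t,y)=z(t,y),\qquad t\ne0,\quad y\in\Sigma_*,
\]
is a smooth immersion, defined on an open set. On the singular half this holds because
$X_s$ is smooth and transverse to $\Sigma_0$ in $\Sigma$.

A bang half is given near $\Sigma$ by the fixed point of one of the contractions $T_y$
above. These maps are composed of bounded linear operators and of substitutions into smooth
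functions, so they are smooth jointly in $y$ and in the unknown. By the implicit function
theorem, the fixed point is a smooth function of $y$, with values in the Banach space. Fix
$\rho_1\in(0,\delta]$. The point $q(y)$ of the arc where $\rho=\rho_1$, and the
corresponding time $t_1(y)$ given by \eqref{time}, are then smooth in $y$, and
\[
\Psi(t,y)=\Phi^{\,t-t_1(y)}\big(q(y)\big).
\]
For $\Sigma_-$, the $\xi$-component of $q(y)$ is $\xi_0+\rho_1^{1/3}n(\rho_1)$. For
$\Sigma_0$, its $\eta$-component is $\eta_0+\rho_1^{1/3}n(\rho_1)$. The derivative
$\p_yn(\rho_1)$ is bounded independently of $\rho_1$. So, near a given $y$ and for small
$\rho_1$, the map $q$ is an immersion into the hypersurface $\{\rho=\rho_1\}$. The flow
$\Phi^t$ is transverse to this hypersurface at $q(y)$, since $\sin s\neq0$ there. This
proves the claim.

\paragraph{The strata.}
Now let $c$ have either sign. The set $\Sigma_-\cup\Sigma_0$ is closed in $W$ and does not
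contain $z(t_f,\bar z)$. Shrink $O$ so that, for all $z_0\in O$, the point $z(t_f,z_0)$
lies outside this set and $\zeta(z(t_f,z_0))$ has the sign of $c$.

Let $(S,\Sigma_*)$ be $(S^s,\Sigma_-)$ or $(S_0^s,\Sigma_0)$. Then $S$ is the image of the
open set
\[
\{(\tau,y)\in(0,t_f)\times\Sigma_*:\ z(-\tau,y)\text{ is defined and lies in }O\}
\]
under the immersion $(\tau,y)\mapsto\Psi(-\tau,y)$. As there is at most one contact with
$\Sigma_-\cup\Sigma_0$, this immersion is injective, and $S^s\cap S_0^s=\emptyset$. Its
inverse is continuous. Indeed, if $z_0^j\to z_0$ in $S$, every limit point of $\tau(z_0^j)$
is a time at which $z(\cdot,z_0)$ lies in $\Sigma_-\cup\Sigma_0$, so it equals $\tau(z_0)$;
and $y=z(\tau(z_0),z_0)$. Thus $S$ is an embedded submanifold with smooth coordinates
$(\tau,y)$. Its dimension is $7$ for $S^s$ and $6$ for $S_0^s$. In these coordinates the
flow is $\Psi(t-\tau,y)$, which is smooth for $t\ne\tau$. This proves (i).

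No bang arc has an end on $\Sigma_+$. So $S_0$ consists of the points of $O$ whose extremal
avoids $\Sigma$ on $[0,t_f]$. This set is open and the flow on it is $\Phi^t$, which proves
(ii).

The first sentence of (iii) is the smoothness of $\Psi$. An extremal starting in $\Sigma_+$
follows $X_s$ as long as $\zeta>0$. If $c>0$, this lasts up to time $t_f$. If $c<0$, the
extremal reaches $\Sigma_0$ before $t_f$, by the choice of $O$; conversely, every extremal
that reaches $\Sigma_0$ then comes from $\Sigma_+$. Hence $S_0^s=\Sigma_+\cap O$ when $c<0$.
\qed

\begin{remark}
Assumption \eqref{A} served only to ensure $r(\bar z)\ne0$, and the dimension of $M$ only
fixed the number of coordinates $\eta$. Both theorems therefore hold for two-input systems
in any dimension, at a point $\bar z\in\Sigma_0$ where $r\ne0$ and \eqref{B} is satisfied.
\end{remark}

Both alternatives of Theorem \ref{main} occur.

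\medskip
\noindent\textit{Example.} On $\R^4$, with a real parameter $m$, take
\[
F_0=m\,\p_2+(1+x_1)\,\p_3+x_2\,\p_4,\qquad F_1=\p_1,\qquad F_2=\p_2+x_1x_2\,\p_3 .
\]
Then $F_{01}=-\p_3$, $F_{02}=mx_1\p_3-\p_4$ and $F_{12}=x_2\p_3$, so \eqref{A} holds
everywhere. The point $\bar x=(0,1,0,0)$, $\bar p=(0,0,1,0)$ lies in $\Sigma_0$. There
$u_s=(0,-1)$ and $\d a=\d x_2$, so $c=m-1$. A unique bang arc arrives at this point if
$m>1$, and a unique bang arc leaves it if $m<1$.

\end{document}
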